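\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{A Short Consistency Proof for the Weighted Conditional MMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting distributional treatment effect modifiers relies on a consistent estimator of the maximum mean discrepancy (MMD) between potential outcome distributions given a single feature. The existing consistency proof, due to Chikahara, Yamada, and Kashima, analyzes the estimator as a double sum. It therefore needs U-statistic theory, a Taylor expansion, and a theorem on density estimation, and it treats discrete and continuous features by different arguments. We instead write the estimator as a continuous function of one sample mean in a Hilbert space and bound the error of that mean by one elementary inequality. This inequality serves both types of features and controls the numerator and the denominator together. The resulting proof uses no derivatives and no moment condition on the inverse probability weights. We also show that, for a continuous feature, the theorem must allow a null set of exceptional feature values.
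\end{abstract}

\section{Introduction}

A feature can change the way a treatment reshapes the outcome distribution while leaving the average effect untouched. To detect such features, \citet{cyk} compare the two potential outcome distributions at each value of a feature, using the maximum mean discrepancy (MMD) \citep{gretton}. They estimate its square by the {\it weighted conditional MMD}, which combines inverse probability weighting with local averaging. Their main theorem (Theorem 1) asserts that this estimator is consistent.

Their proof, the only one that we know for this estimator, works with a sum over pairs of individuals. The terms of this sum are dependent, its diagonal needs separate treatment, and it is divided by a random normalizer. Each of these difficulties is passed to a cited limit theorem.

This paper gives a proof that needs none of those theorems. We take the square root of the double sum, which leaves a mean of independent vectors, and we attach the normalizer to this mean as one more coordinate. The only probabilistic step that remains is to compute the variance of a truncated sample mean. The ingredients are classical, and Section~\ref{sec:related} gives their sources.

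{\bf Our contributions} are threefold:
\begin{itemize}
\item We reduce consistency to a single finite-sample inequality that holds for discrete and continuous features alike (Sections~\ref{sec:linear} and~\ref{sec:bound}).
\item We deduce the theorem under weaker moment and smoothness conditions (Section~\ref{sec:main}). Beyond basic facts about expectations and kernels, we cite only the Lebesgue differentiation theorem on the real line, and only for the almost-everywhere claim.
\item We make explicit the conventions under which the theorem is true and give counterexamples to its unqualified reading (Sections~\ref{sec:weak} and~\ref{sec:compare}).
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup}

Let $A\in\{0,1\}$ be a treatment, $\bX$ a feature vector, and $Y^0,Y^1\in\R$ the potential outcomes. We observe $n$ independent copies $(a_i,\bx_i,y_i)$ of $Z=(A,\bX,Y)$, where $Y=Y^A$. One feature $X_m$ is fixed throughout; we call it $U$, with observations $u_i$ and law $\pr_U$. With propensity score $\mathrm e(\bX)=\pr(A=1\mid\bX)$, the inverse probability weights are
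\[
w^0=\frac{\I(A=0)}{1-\mathrm e(\bX)},\qquad w^1=\frac{\I(A=1)}{\mathrm e(\bX)}.
\]

Let $k$ be a measurable positive-definite kernel on $\R$, with reproducing kernel Hilbert space (RKHS) $\cH$ and feature map $\Phi(y)=k(y,\cdot)$, so that $k(y,y')=\langle\Phi(y),\Phi(y')\rangle$. As usual, $\cH$ is taken to be separable, which is automatic if $k$ is continuous.\footnote{For discrete $U$, separability can be dropped. Define the mean of a random vector $V$ by $\langle\E V,v\rangle=\E\langle V,v\rangle$ through the Riesz representation theorem. Every squared norm in the proof expands into values and integrals of $k$ and is thus measurable, and the proof is unchanged.} The squared MMD between $\pr(Y^0\mid U=x)$ and $\pr(Y^1\mid U=x)$ is
\[
D^2(x)=\|\Delta(x)\|^2,\qquad \Delta(x)=\E[\Phi(Y^1)-\Phi(Y^0)\mid U=x].
\]
Expanding the square gives the three expectations of $k$ by which \citet{cyk} define it. Conditioning on $U$ always refers to one fixed regular conditional distribution, and we consider only values $x$ at which the mean $\Delta(x)$ exists.

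The estimator localizes the sample around $x$ by
\[
g_n(u)=\I(u=x)\quad\text{(discrete $U$)},\qquad
g_n(u)=\frac1h\,\kappa\Big(\frac{u-x}{h}\Big)\quad\text{(continuous $U$)},
\]
where $\kappa$ is a smoothing kernel, possibly signed, and $h=h_n>0$ is a bandwidth. It is defined as
\begin{equation}\label{eq:est}
\widehat D^2(x)=\sum_{i,j=1}^n\big(\omega^0_i\omega^0_j+\omega^1_i\omega^1_j-2\omega^0_i\omega^1_j\big)k(y_i,y_j),
\qquad
\omega^a_i=\frac{g_n(u_i)}{\sum_l g_n(u_l)}\,w^a_i,
\end{equation}
and as $0$ if the denominator vanishes. We write $f$ for the density of $U$ with respect to $\lambda$, which is counting measure for discrete $U$ and Lebesgue measure for continuous $U$.

Our assumptions are numbered like those of \citet{cyk}, with which we compare them in Section~\ref{sec:compare}. The last three apply only to continuous $U$.
\begin{assumption}\label{a1} $\{Y^0,Y^1\}\indep A\mid\bX$. \end{assumption}
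\begin{assumption}\label{a2} $0<\mathrm e(\bx)<1$ for all $\bx$. \end{assumption}
\begin{assumption}\label{a3} $\E[k(Y^a,Y^a)]<\infty$ for $a=0,1$. \end{assumption}
\begin{assumption}\label{a4} $\kappa$ is bounded, $t\kappa(t)\to0$ as $|t|\to\infty$, $\int t^2|\kappa(t)|\,dt<\infty$, and $\int\kappa=1$. \end{assumption}
\begin{assumption}\label{a5} $h\to0$ and $nh\to\infty$. \end{assumption}
\begin{assumption}\label{a6} $f$ is continuous at $\pr_U$-almost every point. \end{assumption}
A constant factor in $\kappa$ cancels in \eqref{eq:est}, so $\int\kappa=1$ is a normalization. It gives $\int g_n\,d\lambda=1$ for both types of features.

\subsection{U-statistic-based Proof}

\citet[Appendix D]{cyk} work with the pair function
\[
K(Z,Z')=(w^1-w^0)(w'^{1}-w'^{0})\,k(Y,Y'),
\]
where $Z'$ is an independent copy of $Z$. They first identify $D^2(x)$ with $\E[K\mid U=U'=x]$. For discrete $U$, they replace \eqref{eq:est} with a U-statistic by a comparison lemma \citep[Lemma 5.7.3]{serfling} and invoke the strong law of \citet{hoeffding}. For continuous $U$, they apply a strong law to the numerator, expand its mean in two variables around $(x,x)$, and treat the denominator by the consistency of kernel density estimation \citep{wied}.

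\subsection{Weakness of U-statistic-based Proof}\label{sec:weak}

Besides relying on several outside results, the argument for continuous $U$ applies a strong law to summands that change with $n$ through $h$. This step can fail at individual feature values.

\begin{example}\label{ex:null}
Let $\bX=U$ be standard normal, with $\mathrm e(u)=\min\{|u|^{1/4},1/2\}$ for $u\ne0$ and $\mathrm e(0)=1/2$. Let $Y^0,Y^1$ be uniform on $[0,1]$ and independent of $(A,U)$, so that $D^2\equiv0$. Take $k(y,y')=\exp(-(y-y')^2)$, $\kappa(t)=\I(|t|\le1/2)$, and $h=n^{-9/10}$. Since $\E[\mathrm e(U)^{-3}]<\infty$, both $K(Z,Z')$ and $K(Z,Z)$ are square integrable, and all the original assumptions hold.

The expected number of individuals in the window around $x=0$ is of order $nh=n^{1/10}$, while that of treated individuals is $O(nh^{5/4})=O(n^{-1/8})$. With probability tending to one, the window is therefore nonempty and entirely untreated. On this event $\widehat D^2(0)\ge\exp(-1)$.
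\end{example}

The original statement does not quantify $x$, and Example~\ref{ex:null} shows that it cannot mean every $x$. Indeed, its assumptions determine $D^2$ only up to a $\pr_U$-null set. We prove convergence outside such a set, and we also give a condition that can be checked at a prescribed $x$.

\section{Proposed Proof}

\subsection{Reduction to One Sample Mean}\label{sec:linear}

We assign to each individual the vectors
\[
\xi=(w^1-w^0)\,\Phi(Y)\in\cH,\qquad \zeta=(1,\xi)\in\R\oplus\cH,
\]
so that $K(Z,Z')=\langle\xi,\xi'\rangle$. Our proof compares the following sample mean and target:
\[
S_n=\frac1n\sum_{i=1}^n g_n(u_i)\,\zeta_i,\qquad F(u)=f(u)\,\big(1,\Delta(u)\big).
\]
Let $Q(s,v)=\|v\|^2/s^2$ for $s\neq0$, and let $Q(0,v)=0$.

\begin{proposition}\label{p1}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and $f(x)>0$. Then
\[
\widehat D^2(x)=Q(S_n),\qquad D^2(x)=Q(F(x)),\qquad \E[\xi\mid U]=\Delta(U)\ \text{a.s.},
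\]
and $\rho(U):=\E[\|\xi\|\mid U]$ has a finite second moment.
\end{proposition}

Appendix~\ref{app:p1} contains the proof. Since $Q$ is continuous at $F(x)$, it remains to show that $S_n$ approaches $F(x)$.

\subsection{Error Bound}\label{sec:bound}

The weights may have infinite variance, so we truncate $\zeta$ at a level $L>0$. Define
\[
T_L(u)=f(u)\,\E\big[\|\zeta\|\,\I(\|\zeta\|>L)\mid U=u\big],\qquad
\phi_L(u)=\|F(u)-F(x)\|+2T_L(u).
\]
Thus $\phi_L(u)$ is the cost of using $u$ in place of $x$ plus the cost of truncation.

\begin{proposition}\label{p2}
Under Assumptions~\ref{a1}--\ref{a4}, for every $n$ and $L$,
\begin{equation}\label{eq:key}
\E\|S_n-F(x)\|\le L\sqrt{\frac{\E[g_n(U)^2]}{n}}+\int|g_n|\,\phi_L\,d\lambda .
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:p2}, consists of three one-line estimates.

\subsection{Consistency}\label{sec:main}

Letting $n\to\infty$ and then $L\to\infty$ in \eqref{eq:key} yields the main result, as we verify in Appendix~\ref{app:thm}.

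\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, together with Assumptions~\ref{a4}--\ref{a6} if $U$ is continuous. Then $\widehat D^2(x)\overset{p}{\to}D^2(x)$ as $n\to\infty$ for $\pr_U$-almost every $x$. The convergence holds, in particular,
\begin{itemize}
\item[(a)] for discrete $U$, at every $x$ with $\pr(U=x)>0$;
\item[(b)] for continuous $U$, at every $x$ such that $f(x)>0$, $f$ and $\Delta$ are continuous at $x$, and $\E[K(Z,Z)\mid U=u]$ is bounded for $u$ near $x$.
\end{itemize}
\end{theorem}

The almost-everywhere claim requires none of the conditions in (b). Among these conditions, continuity of $\Delta$ is implicit in the original Taylor expansion, whose subject is the function $f(u)f(v)\langle\Delta(u),\Delta(v)\rangle$. The local bound is what fails in Example~\ref{ex:null}.

\subsection{Comparison with Original Assumptions}\label{sec:compare}

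Assumptions~\ref{a1}, \ref{a2}, and~\ref{a5} are the original ones. Assumption~\ref{a6} replaces the requirement that the densities of both $U$ and $\bX$ have $\delta\ge2$ continuous derivatives.

The original third assumption is square integrability of $K$. It is understood to cover the diagonal, since the original proof draws $\E[K(Z,Z)]<\infty$ from it. Our Assumption~\ref{a3} is weaker: because $w^0+w^1\ge1$, identity \eqref{eq:ipw} below gives
\[
\E[K(Z,Z)]=\E[(w^0+w^1)^2k(Y,Y)]\ge\E[k(Y^0,Y^0)]+\E[k(Y^1,Y^1)].
\]
For a bounded $k$, such as the Gaussian kernel, Assumption~\ref{a3} holds automatically.

The original fourth assumption displays only a finite moment of $\kappa$ of order $\delta\ge2$. Our Assumption~\ref{a4} takes $\delta=2$ and also spells out boundedness and $t\kappa(t)\to0$. These are the conditions of \citet{parzen} for the pointwise consistency of kernel density estimation, a property that the original proof invokes. Appendix~\ref{app:extra} treats kernels that do not satisfy them.

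Appendix~\ref{app:counter} shows that Theorem~\ref{thm} becomes false if the diagonal moment, the tail condition on $\kappa$, or the separability of $\cH$ is omitted.

\section{Related Work}\label{sec:related}

\textbf{Embeddings of potential outcome distributions: } Writing an empirical MMD as an RKHS norm is standard \citep{gretton}, as is adjustment by the propensity score \citep{rr}. \citet{muandet} combine the two for marginal potential outcome distributions. \citet{abrevaya} smooth weighted scalar outcomes over a subset of the features. Closest to Proposition~\ref{p1}, \citet{ccme} regress RKHS-valued pseudo-outcomes, including the inverse-probability-weighted one, on such a subset. They obtain rates for ridge and neural estimators, assuming a bounded kernel and a propensity score bounded away from $0$ and $1$. These works study estimators other than \eqref{eq:est}.

\textbf{Consistency of local averaging: } The closest precedents for our argument are \citet{devroye} and \citet{gkp}, who prove almost-everywhere consistency of kernel regression for integrable scalar responses. Vector-valued responses are studied by \citet{dabo} and \citet{lian} under regularity conditions on the regression function. \citet{tamas} prove integrated $L^2$ consistency of local averages for conditional mean embeddings, with nonnegative weights and square-integrable responses.

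We use none of these theorems, but our devices are borrowed. Truncation followed by a variance bound is the textbook proof of the weak law of large numbers. The split into near and far points appears in \citet{parzen}, and writing a symmetric decreasing weight as a mixture of intervals is a standard step for approximate identities \citep[Chapter III]{stein}. Our contribution is to arrange them into one short proof for \eqref{eq:est} that admits signed smoothing kernels, unbounded outcome kernels, and weights of infinite variance.

\section{Conclusion}

The weighted conditional MMD is a continuous function of a single sample mean, and one inequality for this mean proves its consistency for both discrete and continuous features. U-statistics, Taylor expansions, and a separate analysis of the denominator are unnecessary. Like the original theorem, our result concerns the estimator computed with the true propensity score.

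\begin{thebibliography}{99}

\bibitem[Abrevaya et~al.(2015)]{abrevaya}
J. Abrevaya, Y.-C. Hsu, and R.~P. Lieli. Estimating conditional average treatment effects. \emph{Journal of Business \& Economic Statistics}, 33(4):485--505, 2015.

\bibitem[Anancharoenkij and Ponnoprat(2026)]{ccme}
T. Anancharoenkij and D. Ponnoprat. Conditional counterfactual mean embeddings: Doubly robust estimation and learning rates. arXiv:2602.04736, 2026.

\bibitem[Chikahara et~al.(2022)]{cyk}
Y. Chikahara, M. Yamada, and H. Kashima. Feature selection for discovering distributional treatment effect modifiers. In \emph{UAI}, 2022. arXiv:2206.00516.

\bibitem[Dabo-Niang and Rhomari(2009)]{dabo}
S. Dabo-Niang and N. Rhomari. Kernel regression estimation in a Banach space. \emph{Journal of Statistical Planning and Inference}, 139(4):1421--1434, 2009.

\bibitem[Devroye(1981)]{devroye}
L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. \emph{Annals of Statistics}, 9(6):1310--1319, 1981.

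\bibitem[Greblicki et~al.(1984)]{gkp}
W. Greblicki, A. Krzy\.zak, and M. Pawlak. Distribution-free pointwise consistency of kernel regression estimate. \emph{Annals of Statistics}, 12(4):1570--1575, 1984.

\bibitem[Gretton et~al.(2012)]{gretton}
A. Gretton, K.~M. Borgwardt, M.~J. Rasch, B. Sch\"olkopf, and A. Smola. A kernel two-sample test. \emph{JMLR}, 13:723--773, 2012.

\bibitem[Hoeffding(1961)]{hoeffding}
W. Hoeffding. The strong law of large numbers for U-statistics. Technical report, 1961.

\bibitem[Lian(2011)]{lian}
H. Lian. Convergence of nonparametric functional regression estimates with functional responses. arXiv:1111.6230, 2011.

\bibitem[Muandet et~al.(2021)]{muandet}
K. Muandet, M. Kanagawa, S. Saengkyongam, and S. Marukatat. Counterfactual mean embeddings. \emph{JMLR}, 22(162):1--71, 2021.

\bibitem[Parzen(1962)]{parzen}
E. Parzen. On estimation of a probability density function and mode. \emph{Annals of Mathematical Statistics}, 33(3):1065--1076, 1962.

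\bibitem[Rosenbaum and Rubin(1983)]{rr}
P.~R. Rosenbaum and D.~B. Rubin. The central role of the propensity score in observational studies for causal effects. \emph{Biometrika}, 70(1):41--55, 1983.

\bibitem[Serfling(1980)]{serfling}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[Stein(1970)]{stein}
E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem[Tam\'as and Cs\'aji(2023)]{tamas}
A. Tam\'as and B.~Cs. Cs\'aji. Recursive estimation of conditional kernel mean embeddings. arXiv:2302.05955, 2023.

\bibitem[Wied and Wei{\ss}bach(2012)]{wied}
D. Wied and R. Wei{\ss}bach. Consistency of the kernel density estimator: A survey. \emph{Statistical Papers}, 53(1):1--21, 2012.

\end{thebibliography}

\appendix

\section{Counterexamples}\label{app:counter}

These examples support Section~\ref{sec:compare} and play no part in the proof. In each of them, $\bX=U$ and $A$ is a fair coin independent of $(U,Y^0,Y^1)$.

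\textbf{Diagonal moment: } Let $U\equiv0$, let $Y^0$ be uniform on $[0,1)$, and let $Y^1=Y^0+J$, where $J$ is an independent integer with $\pr(J\ge j)=j^{-1/4}$ for $j\ge1$. Take $k(y,y')=|\lfloor y\rfloor|^{2/3}\,\I(\lfloor y\rfloor=\lfloor y'\rfloor)$. Since $\pr(J=j)\le j^{-5/4}$, we have $\E[K(Z,Z')^2]\le4\sum_j j^{-7/6}<\infty$, and the squared MMD, $\sum_j j^{2/3}\pr(J=j)^2$, is finite. With probability tending to one, however, some treated individual has $J\ge n^{7/2}$. All terms of \eqref{eq:est} are nonnegative here, so that individual's diagonal term forces $\widehat D^2(0)\ge4n^{1/3}$.

\textbf{Tail of the smoothing kernel: } For $j\ge1$, let $b_j$ be a smooth density supported in $I_j=[j,j+2^{-j^2}]$. Let $f$ be half the standard normal density plus $\sum_j2^{-j-1}b_j$, which is smooth. Let $\kappa$ be proportional to the indicator of $B=[-1,1]\cup\bigcup_j(\pm4^jI_j)$; it is bounded and symmetric, and all its moments are finite. Take $h=4^{-j}$, where $j=j(n)\to\infty$ slowly enough that $nh\to\infty$. Let $k$ be Gaussian, $Y^0$ standard normal and independent of $U$, and $Y^1=Y^0+\theta(U)$, where $\theta$ is smooth, $\theta(0)=1$, and $\theta=0$ outside $[-1,1]$.

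The point $x=0$ satisfies (b), and $\widehat D^2(0)$ is the squared norm of the plain average of the $\xi_i$ with $u_i\in hB$. Now $\pr(U\in hB)\ge2^{-j-1}$, whereas $\pr(U\in hB,\,|U|\le1)=O(4^{-j})$. Given their number, which tends to infinity in probability, the averaged vectors are i.i.d., have norm $2$, and have a mean of norm $O(2^{-j})$. Hence $\widehat D^2(0)\overset{p}{\to}0$, although $D^2(0)>0$.

\textbf{Separability: } Let $U$ be standard normal, $Y^a=U+a$, $k(y,y')=\I(y=y')$, and $\kappa(t)=\I(|t|\le1/2)$. Then $D^2\equiv2$. The observed outcomes are almost surely distinct, so $\widehat D^2(x)=4/N$ when the window contains $N\ge1$ individuals. Thus $\widehat D^2(x)\overset{p}{\to}0$ for every $x$.

\section{Proofs}

\subsection{Proposition 1}\label{app:p1}

\begin{proof}
Expanding $\|\sum_i(\omega^1_i-\omega^0_i)\Phi(y_i)\|^2$ gives \eqref{eq:est}, so $\widehat D^2(x)=Q(S_n)$. The identity $D^2(x)=Q(F(x))$ holds by definition.

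We have $w^a\psi(Y)=w^a\psi(Y^a)$ for any function $\psi$, and $\E[w^a\mid\bX,Y^0,Y^1]=1$ by Assumptions~\ref{a1} and~\ref{a2}. Therefore
\begin{equation}\label{eq:ipw}
\E[w^a\psi(Y)\mid U]=\E[\psi(Y^a)\mid U]
\end{equation}
whenever $\psi(Y^a)$ is nonnegative or integrable. Since $\|\xi\|=(w^0+w^1)\|\Phi(Y)\|$, the choice $\psi=\|\Phi\|$ gives $\rho(U)=\sum_a\E[\sqrt{k(Y^a,Y^a)}\mid U]$, which is square integrable by Assumption~\ref{a3}. The choice $\psi=\Phi$ gives $\E[\xi\mid U]=\Delta(U)$.
\end{proof}

\subsection{Proposition 2}\label{app:p2}

\begin{proof}
Write $S_n=S'+S''$, where $S'$ collects the terms with $\|\zeta_i\|\le L$. Then
\begin{align*}
\E\|S'-\E S'\|^2&\le L^2\,\E[g_n(U)^2]/n,\\
\E\|S''-\E S''\|&\le2\,\E\|S''\|\le2\int|g_n|\,T_L\,d\lambda,\\
\|\E S_n-F(x)\|&=\Big\|\int g_n\,(F-F(x))\,d\lambda\Big\|\le\int|g_n|\,\|F-F(x)\|\,d\lambda .
\end{align*}
The first line holds because variances of independent vectors in a Hilbert space add. The second is the triangle inequality. The third uses Proposition~\ref{p1} and $\int g_n\,d\lambda=1$. Take the square root of the first line, apply Jensen's inequality, and add the other two.
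\end{proof}

\subsection{Theorem 1}\label{app:thm}

\begin{proof}
By Proposition~\ref{p1}, Markov's inequality, and the continuity of $Q$ at $F(x)$, it suffices to show that $\E\|S_n-F(x)\|\to0$ at the points in question. By dominated convergence, $T_L(x)\to0$ as $L\to\infty$ whenever $\rho(x)<\infty$, and hence for $\pr_U$-almost every $x$.

\medskip\noindent
\textbf{Discrete feature: } The right side of \eqref{eq:key} is at most $L/\sqrt n+2T_L(x)$. Let $n\to\infty$ and then $L\to\infty$.

\medskip\noindent
\textbf{Continuous feature: } Put $M=f\cdot(1+\rho)$. It is integrable and dominates $\|F\|$ and $T_L$ almost everywhere. Let $N_r(\psi)=(\frac1{2r}\int_{x-r}^{x+r}\psi^2)^{1/2}$ be the root mean square of $\psi$ around $x$. We use only the following property of $x$:
\begin{equation}\label{eq:R}
\inf_{L}\ \limsup_{r\to0}N_r(\phi_L)=0 .
\end{equation}

\emph{Step 1: Property \eqref{eq:R} holds at the stated points.} In case (b), $F$ is continuous at $x$, and $T_L(u)\le f(u)(1+\E[K(Z,Z)\mid U=u])/L=O(1/L)$ uniformly near $x$. This gives \eqref{eq:R}.

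For almost every $x$, we use the Lebesgue differentiation theorem \citep[Chapter I]{stein}: if $\psi^2$ is locally integrable on an open subset of $\R$, then $N_r(\psi)\to|\psi(x)|$ as $r\to0$ for almost every $x$ in that set. Consider the open set on which $f$ is locally bounded. It has $\pr_U$-probability one by Assumption~\ref{a6}, and $M^2$ is locally integrable on it because $\int f\cdot(1+\rho)^2<\infty$. Apply the theorem to $T_L$ for integer $L$ and to $\|F-v\|$ for $v$ in a countable dense subset of $\R\oplus\cH$. For $\pr_U$-almost every $x$ and all such $L$ and $v$, the triangle inequality gives
\[
\limsup_{r\to0}N_r(\phi_L)\le2\|F(x)-v\|+2T_L(x).
\]
The right side has infimum $0$.

\emph{Step 2: Property \eqref{eq:R} makes the bound \eqref{eq:key} small.} Given $\varepsilon>0$, choose $L$ and $\eta>0$ such that $N_r(\phi_L)\le\varepsilon$ for $r\le\eta$. Then $\psi(t)=\phi_L(x+ht)\,\I(|ht|\le\eta)$ satisfies $\int_I\psi^2\le\varepsilon^2|I|$ for every interval $I$ centered at $0$. The sets $\{t:(1+t^2)^{-1}>s\}$ for $0<s<1$ are such intervals, so integrating over $s$ gives $\int\psi(t)^2(1+t^2)^{-1}dt\le\pi\varepsilon^2$. By the Cauchy--Schwarz inequality,
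\[
\int_{|u-x|\le\eta}|g_n|\,\phi_L=\int|\kappa|\,\psi\le C\varepsilon,
\qquad C^2=\pi\int(1+t^2)\kappa(t)^2\,dt<\infty .
\]
For $|u-x|>\eta$, we use $\phi_L\le3M+\|F(x)\|$ and $|g_n(u)|\le|t\kappa(t)|/\eta$, where $t=(u-x)/h$:
\[
\int_{|u-x|>\eta}|g_n|\,\phi_L\le\frac{3\int M}{\eta}\sup_{|t|>\eta/h}|t\kappa(t)|+\|F(x)\|\int_{|t|>\eta/h}|\kappa|\ \longrightarrow\ 0 .
\]
Finally, $f\le f(x)+\phi_L$, because $f$ is the first coordinate of $F$. Hence
\[
\frac{\E[g_n(U)^2]}{n}\le\frac{\sup|\kappa|}{nh}\Big(f(x)\int|\kappa|+\int|g_n|\,\phi_L\Big)\ \longrightarrow\ 0 .
\]
By \eqref{eq:key}, $\limsup_n\E\|S_n-F(x)\|\le C\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Additional Results}\label{app:extra}

An approximation argument extends the result to every integrable smoothing kernel.

\begin{proposition}
Replace Assumption~\ref{a4} by $\int|\kappa|<\infty$ and $\int\kappa=1$.
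\begin{itemize}
\item[(i)] If $f$ and $k$ are bounded, Theorem~\ref{thm} holds unchanged.
\item[(ii)] In general, $\widehat D^2(U^*)-D^2(U^*)\overset{p}{\to}0$, where $U^*\sim\pr_U$ is independent of the sample.
\end{itemize}
\end{proposition}

\begin{proof}
Given $\varepsilon>0$, choose a bounded, compactly supported $\tilde\kappa$ with $\int\tilde\kappa=1$ and $\int|\kappa-\tilde\kappa|\le\varepsilon$. Let $R_n(x)=\E\|S_n-F(x)\|$, and define $\tilde R_n$ in the same way from $\tilde\kappa$. Then
\[
R_n(x)\le\tilde R_n(x)+\int|\kappa(t)-\tilde\kappa(t)|\,M(x+ht)\,dt,
\]
and $\tilde R_n(x)\to0$ wherever \eqref{eq:R} holds, a condition that does not involve the smoothing kernel.

In (i), $M$ is essentially bounded and the last term is at most $\varepsilon\|M\|_\infty$. Hence $R_n(x)\to0$ at those points.

In (ii), the integral of the last term over $x$ is at most $\varepsilon\int M$. Since $\varepsilon$ is arbitrary, $\int\min\{R_n,1\}\min\{f,1\}\,dx\to0$. Every subsequence thus has a further subsequence along which $R_n(x)\to0$ for $\pr_U$-almost every $x$. Along it, $\pr(|\widehat D^2(x)-D^2(x)|>\gamma)\to0$ for each $\gamma>0$ and $\pr_U$-almost every $x$. Integrating with respect to $\pr_U$ proves the claim.
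\end{proof}

\end{document}
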